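\documentclass[fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\CV}{\mathrm{CV}}

\title{Ohmic or saturating leakage improves odor discrimination per spike
in the stochastic model of a projection neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Leakage makes the mean firing rate of a threshold neuron more selective to odors,
but it also makes the firing less regular. It is proved here that the first effect wins.
The neuron is the Poisson-driven one with equal, randomly decaying impulses, threshold $N_0$
and reset to rest. Its leakage rate may be any nondecreasing concave function of
depolarization. When two odors are told apart by comparing one interspike interval with a
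deadline, the hit probability at every false alarm level strictly increases as both
input intensities are reduced in the same proportion. Its sharp lower bound is that of the
perfect integrator. For ohmic leakage, no observer of a given number of intervals loses by
dilution, and the Fisher information per interval lies between $N_0$ and $N_0^2$.
Among power laws, Ohm's law is the exact borderline: for any steeper one, both the
monotonicity and the lower bound for the hit probability fail at high thresholds.
For the leaky integrate-and-fire neuron, a weaker, locally averaged information bound is
obtained. The improvement is per output spike, not per unit time.
\\
{\small\bf Keywords: } {\small projection neuron; selectivity; leakage;
first passage time; comparison of experiments; theory}
\end{abstract}

\section{Introduction}

A projection neuron (PN) of the olfactory bulb collects spikes from many olfactory receptor
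neurons (ORN), and it discriminates odors better than a single ORN does, \cite{Duchamp}.
The usual explanation is lateral inhibition, \cite{Yokoi}.

Vidybida, \cite{V19}, proposed a mechanism which needs only one cell. It rests on random
input, a firing threshold $N_0$ and membrane leakage. For the neuronal model of \cite{KKPT}
he calculated the selectivity gain $g$, the logarithmic derivative of the output rate with
respect to the input rate. He found that $g$ grows from $1$ to $N_0$ as the odor is diluted.

The quantity $g$ compares mean rates, whereas discrimination also depends on the scatter
around the means. Leakage increases that scatter. Over the same range of concentrations, the
coefficient of variation of the interspike intervals goes from $N_0^{-1/2}$ to $1$.
Thus, $g>1$ leaves open whether the mechanism helps to tell one odor from another.

Later studies of the mechanism also deal with mean responses, \cite{V22,V25}. So do the
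general upper bounds for the sensitivity of kinetic schemes, \cite{Owen,Liang}.
Fisher information of leaky neurons has been studied in the diffusion approximation,
\cite{Stemmler,Lansky}. In the theory of visual threshold, detection curves are known for a
single Poisson counter, \cite{Hecht}, and for many independent counters, \cite{Brindley}.
To my knowledge, it has not been established whether leakage raises or lowers the probability
of error.

In this paper, that question is answered for the model of \cite{KKPT,V19} and for its
extension to any nondecreasing concave leakage law. No approximation is made, and the
threshold $N_0\ge2$ and the two odors are arbitrary. The results are as follows:
\begin{itemize}
\item[(i)] the whole operating characteristic of the test ``has the PN fired by a given
time?'' improves with dilution, between two explicit sharp bounds (Theorem~\ref{main});
\item[(ii)] for every observer, one interspike interval is worth at least $N_0$ input
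intervals; for ohmic leakage, it is also worth at least one interval recorded at any higher
concentration (Theorem~\ref{black});
\item[(iii)] for ohmic leakage, the lower bound in (i) holds for the first spike under any
positive continuous time course of the stimulus (Theorem~\ref{sniff});
\item[(iv)] statement (i) fails at high thresholds for every power law steeper than Ohm's
(Theorem~\ref{power}).
\end{itemize}
In addition, $g$ is bounded from below in terms of the firing irregularity
(Theorem~\ref{count}). A weaker form of that bound covers the leaky integrate-and-fire neuron.

\section{Methods}

\subsection{Neuronal model with an arbitrary leakage law}

For brevity, denote $n=N_0\ge2$. The PN is in state $k\in\{0,\dots,n-1\}$ if it keeps $k$
impulses. An input spike changes $k$ to $k+1$. On reaching $n$, the PN fires and returns to
$k=0$. Leakage changes $k$ to $k-1$ at rate $\mu_k$, where $\mu_0=0$ and
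$\mu_1,\dots,\mu_{n-1}>0$. It is convenient to put $\mu_n=0$.

The leakage is called \emph{concave} if $\mu_1\le\dots\le\mu_{n-1}$ and
\begin{equation}\label{conc}
2\mu_k\ge\mu_{k-1}+\mu_{k+1},\qquad 1\le k\le n-2 .
\end{equation}
The model of \cite{KKPT,V19} is the \emph{ohmic} case, $\mu_k=k\mu$ for $k<n$.
Saturating laws, such as $\mu_k=k\mu/(1+k/k_0)$, are concave as well. So is the law
$\mu_k=k\mu+\nu$, $1\le k<n$. It describes additional inhibitory Poisson input of a fixed
intensity $\nu$, each spike of which removes one stored impulse.

\subsection{Stimulation with two odors}

The compound input from the ORNs is a Poisson stream. Its intensity is $\lambda$ for odor O
and $\rho\lambda$ for odor O$'$, where $\rho>1$. In the notation of \cite{V19},
$\lambda=N\lambda_{in}$ and $\rho=1+s$. \emph{Dilution} means decreasing $\lambda$ at fixed
$\rho$. This corresponds to ORN rates proportional to concentration, with no spontaneous
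activity.

The output intervals are independent copies of the time $T$ needed to go from $0$ to $n$.
Let $F(t,\lambda)$ be its distribution function and $f(t,\lambda)$ its density. Denote
$$
D=\lambda\frac{\partial}{\partial\lambda},\qquad
\lambda_o=\frac1{\EE T},\qquad g=D\log\lambda_o,\qquad
\CV=\frac{\sqrt{\Var T}}{\EE T}.
$$
For the perfect integrator, which has no leakage, $F(t,\lambda)=G_n(\lambda t)$, where
$$
G_n(x)=\sum_{j\ge n}e^{-x}\frac{x^j}{j!}.
$$

\subsection{Definition of discriminating ability}\label{defs}

Consider an observer who answers ``O$'$'' if $T\le t$. For a false alarm probability
$\alpha\in(0,1)$, the deadline $t_\alpha$ is found from $F(t_\alpha,\lambda)=\alpha$.
The hit probability is then
$$
R_\lambda(\alpha)=F(t_\alpha,\rho\lambda).
$$
The function $R_\lambda$ is the operating characteristic. Comparison of experiments by means
of such functions is due to Lehmann, \cite{Lehmann}.

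To cover all observers, call a pair of distributions $(Q,Q')$ \emph{simulable} from a pair
$(P,P')$ if a single Markov kernel transforms $P$ into $Q$ and $P'$ into $Q'$. In this case,
any procedure based on independent observations from $(Q,Q')$ can be reproduced with the same
number of observations from $(P,P')$. Blackwell's theorem, \cite{Blackwell}, says that
$(Q,Q')$ is simulable from $(P,P')$ if and only if, at every false alarm level, the best hit
probability for $(P,P')$ is at least that for $(Q,Q')$.

For close odors, the relevant quantity is the Fisher information about $\log\lambda$
contained in one interval:
$$
I(\lambda)=\EE\big[(D\log f)(T,\lambda)\big]^2 .
$$
One input interval contains information $1$.

\subsection{Output interval distribution}

Let $p_k(t)$ be the probability that the PN, started at rest, has not fired by time $t$ and is
in state $k$. Put $p_k=e^{-\lambda t}\lambda^kq_k$. The forward equations become
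\begin{equation}\label{fw}
\dot q_k=q_{k-1}-\mu_kq_k+\lambda\mu_{k+1}q_{k+1},\qquad 0\le k\le n-1,
\end{equation}
with $q_{-1}=q_n=0$ and $q(0)=(1,0,\dots,0)$.

Let $F_k(t)$ be the probability to fire by time $t$ when started in state $k$. Thus, $F_0=F$
and $F_n=1$. Put $\delta_k=F_{k+1}-F_k$. The backward equations are
\begin{equation}\label{bw}
\dot F_k=\lambda\delta_k-\mu_k\delta_{k-1},\qquad 0\le k\le n-1 .
\end{equation}
After the substitution $\delta_k=e^{-\lambda t}\lambda^{n-1-k}r_k$, they give
\begin{equation}\label{bwr}
\dot r_k=r_{k+1}-\mu_{k+1}r_k+\lambda\mu_kr_{k-1},\qquad 0\le k\le n-1,
\end{equation}
with $r_{-1}=r_n=0$ and $r(0)=(0,\dots,0,1)$. All $q_k$ and $r_k$, $0\le k<n$, are positive
for $t>0$.

Notice that $r_{n-1-k}$ solves (\ref{fw}) with the reversed rates $\tilde\mu_k=\mu_{n-k}$.
This is a form of Siegmund duality, \cite{Siegmund}. For concave leakage, the reversed rates
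also satisfy (\ref{conc}), because $2\mu_{n-1}\ge\mu_{n-2}$.

Two known facts will be used.
\begin{itemize}
\item[(A)] The time $T$ is distributed as a sum of $n$ independent exponential variables.
Their rates $\xi_1,\dots,\xi_n$ are the eigenvalues of $-\mathcal Q$, where $\mathcal Q$ is the
generator of the chain killed at firing. Consequently, $f$ is positive and log-concave in
$t>0$, \cite{Keilson}. Since $f\sim\lambda^nt^{n-1}/(n-1)!$ as $t\to0$, one has
$\xi_1\cdots\xi_n=\lambda^n$.
\item[(B)] Let $\dot x=\mathcal A(t)x+a(t)$ be a linear system with continuous coefficients.
If $x(0)$, $a(t)$ and the off-diagonal entries of $\mathcal A(t)$ are nonnegative, then $x(t)$
is nonnegative for $t\ge0$.
\end{itemize}

\section{Results}

\subsection{Discriminating ability and concentration}

\begin{theorem}\label{main}
Let the leakage be concave, $N_0\ge2$, $\rho>1$ and $0<\alpha<1$. Then $R_\lambda(\alpha)$ is
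strictly decreasing in $\lambda$, and
\begin{equation}\label{bounds}
G_{N_0}\big(\rho\,G_{N_0}^{-1}(\alpha)\big)\;<\;R_\lambda(\alpha)\;<\;
1-(1-\alpha)^{\rho^{N_0}} .
\end{equation}
The left-hand side is the limit for $\lambda\to\infty$, and the right-hand side is the limit
for $\lambda\to0$.
\end{theorem}

The proof compares two influences on the firing probability at each earlier moment: that of
the input and that of the leakage. Their ratio turns out to be monotone in $\lambda$.
Define
$$
y_k=\frac{\mu_kq_k}{q_{k-1}}\quad(1\le k\le n),\qquad
b_k=D\log q_k\quad(0\le k\le n-1).
$$
Here $y_k$ is the ratio of the downward to the upward probability flow between the states
$k-1$ and $k$, and $y_n=0$.

\begin{lemma}\label{L1}
Let the positive rates $\mu_1,\dots,\mu_{n-1}$ satisfy (\ref{conc}); they need not be monotone.
Then, for $t>0$,
$$
y_1\ge y_2\ge\dots\ge y_{n-1}>y_n=0,\qquad b_0>b_1>\dots>b_{n-1}.
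$$
\end{lemma}

The first assertion is a kind of log-concavity. For the ohmic chain without threshold,
preservation of this property is known from \cite{Johnson}.

\begin{proof}
First solve (\ref{fw}) with the initial values $q_k(0)=\varepsilon^k/(\mu_1\cdots\mu_k)$, where
$0<\varepsilon<1$. Then $q_0,\dots,q_{n-1}$ are positive for all $t\ge0$. At $t=0$ one has
$y_1=\dots=y_{n-1}=\varepsilon$, and all $b_k$ vanish.

Put $w_k=1/y_k-1$ for $1\le k\le n-1$. Terms containing $\mu_0$ or $y_n$ as a factor are
omitted below. By (\ref{fw}), $\dot q_k/q_k=\mu_kw_k+\lambda y_{k+1}$. Therefore,
\begin{equation}\label{ric}
\frac{d}{dt}\log y_k=\mu_kw_k-\mu_{k-1}w_{k-1}+\lambda(y_{k+1}-y_k),\qquad 1\le k\le n-1 .
\end{equation}

\emph{Step 1.} The quantities $J_k=q_{k-1}-\mu_kq_k$, $1\le k\le n$, are nonnegative at $t=0$.
With $J_0=J_{n+1}=0$, they satisfy
$$
\dot J_k=J_{k-1}-\mu_kJ_k+\lambda\mu_kJ_{k+1}.
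$$
By (B), they remain nonnegative. Hence $w_k\ge0$.

\emph{Step 2.} Put $d_k=\log(y_k/y_{k+1})$, $1\le k\le n-2$. From (\ref{ric}),
\begin{equation}\label{dk}
\begin{aligned}
\dot d_k={}&(2\mu_k-\mu_{k-1}-\mu_{k+1})\,w_k
+\mu_{k-1}(w_k-w_{k-1})+\lambda(y_{k+1}-y_{k+2})\\
&-\mu_{k+1}(w_{k+1}-w_k)-\lambda(y_k-y_{k+1}).
\end{aligned}
\end{equation}
The first term is nonnegative by (\ref{conc}) and Step 1. For $1\le j\le n-2$, each of the
differences $w_{j+1}-w_j$ and $y_j-y_{j+1}$ equals $d_j$ times a positive continuous function
of $t$. For $k=n-2$, the third term is $\lambda y_{n-1}>0$. Thus, (\ref{dk}) is a system of
type (B) with $d(0)=0$, and $d_k\ge0$.

\emph{Step 3.} Put $\eta_k=b_{k-1}-b_k=-D\log y_k$, $1\le k\le n-1$. Applying $-D$ to
(\ref{ric}), one gets
\begin{equation}\label{eta}
\dot\eta_k=\frac{\mu_{k-1}}{y_{k-1}}\,\eta_{k-1}+\lambda y_{k+1}\eta_{k+1}
-\Big(\frac{\mu_k}{y_k}+\lambda y_k\Big)\eta_k+\lambda(y_k-y_{k+1}).
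\end{equation}
The last term is nonnegative by Step 2, and $\eta(0)=0$. By (B), $\eta_k\ge0$.

\emph{Step 4.} Both $q$ and $Dq$ depend linearly on the initial values. Letting
$\varepsilon\to0$ gives $d_k\ge0$ and $\eta_k\ge0$ for the true solution at $t>0$. That solution
satisfies (\ref{eta}) too. If $\eta_k(t)=0$ for some $t>0$, then $t$ is a point of minimum, and
$\dot\eta_k(t)=0$. By (\ref{eta}), this is impossible for $k=n-1$, because $y_{n-1}>y_n$.
It is also impossible if $\eta_{k+1}(t)>0$. Downward induction gives $\eta_k>0$ for all $k$.
\end{proof}

\begin{lemma}\label{L2}
Let $q_0,\dots,q_{n-1}$ have the properties obtained in Lemma~\ref{L1}. Let
$r_0,\dots,r_{n-1}$ be positive differentiable functions of $\lambda$, such that both
$z_k=\mu_kr_{k-1}/r_k$ (with $z_0=0$) and $b_k^*=D\log r_k$ are nondecreasing in $k$. Put
\begin{equation}\label{AB}
A=\sum_{k=0}^{n-1}q_kr_k,\qquad B=\sum_{k=1}^{n-1}\mu_kq_kr_{k-1}.
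\end{equation}
Then $D\log(B/A)<0$.
\end{lemma}

\begin{proof}
Define random integers $K$ and $L$ by
$$
\PP(K=k)=q_kr_k/A,\qquad \PP(L=k)=\mu_kq_kr_{k-1}/B .
$$
For $0\le k\le n-1$ one has
$$
\PP(L=k)=\frac AB\,z_k\,\PP(K=k),\qquad
\PP(L-1=k)=\frac AB\,y_{k+1}\,\PP(K=k).
$$
Since $z_k$ is nondecreasing and $y_{k+1}$ is nonincreasing, $K$ lies between $L-1$ and $L$ in
the stochastic order. Differentiation of (\ref{AB}) gives
$$
D\log(B/A)=\big(\EE b_L-\EE b_K\big)+\big(\EE b^*_{L-1}-\EE b^*_K\big).
$$
The second bracket is nonpositive. The first one is negative, because $b_k$ is strictly
decreasing and $\PP(K=0)>0=\PP(L=0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Introduce the local gain
$$
\gamma(t,\lambda)=\frac{DF(t,\lambda)}{t\,f(t,\lambda)}.
$$
The gain of \cite{V19} is its weighted mean, $g=\EE[T\gamma(T,\lambda)]/\EE T$.

The functions $DF_k$ satisfy the backward equations with the source $\lambda\delta_k$ and with
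zero initial and boundary values. Hence
$$
DF(t,\lambda)=\int_0^t\lambda\sum_{k=0}^{n-1}p_k(u)\,\delta_k(t-u)\,du
=e^{-\lambda t}\lambda^n\int_0^tA(u)\,du,
$$
where $A(u)$, $B(u)$ are given by (\ref{AB}) with $q_k=q_k(u)$, $r_k=r_k(t-u)$.
On the other hand, the Markov property at any moment $u\in(0,t)$ and (\ref{bw}) give
$$
f(t,\lambda)=\sum_{k=0}^{n-1}p_k(u)\,\dot F_k(t-u)=e^{-\lambda t}\lambda^n\big(A(u)-B(u)\big).
$$
So the difference $A(u)-B(u)$ is positive and does not depend on $u$. Therefore,
\begin{equation}\label{gam}
\gamma(t,\lambda)=\frac1t\int_0^t\frac{du}{1-B(u)/A(u)} .
\end{equation}

Apply Lemma~\ref{L1} to the rates $\mu_k$ and to the reversed rates. The quantities $\tilde y$,
$\tilde b$ of the reversed system satisfy $z_k=\tilde y_{n-k}$ and $b^*_k=\tilde b_{n-1-k}$.
Thus, Lemma~\ref{L2} applies for every $u$. By (\ref{gam}), $\gamma(t,\lambda)$ is strictly
decreasing in $\lambda$ at each fixed $t$.

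Differentiating $F(t_\alpha,\lambda)=\alpha$, one has
$Dt_\alpha=-t_\alpha\gamma(t_\alpha,\lambda)$. Consequently,
$$
DR_\lambda(\alpha)=t_\alpha f(t_\alpha,\rho\lambda)
\big[\gamma(t_\alpha,\rho\lambda)-\gamma(t_\alpha,\lambda)\big]<0 .
$$

It remains to find the limits; this part does not use concavity. If $\lambda\to\infty$, the
probability of any leakage before firing tends to zero. The distribution function of
$\lambda T$ then tends to $G_n$, which gives the left-hand side of (\ref{bounds}).

If $\lambda\to0$, the matrix $\mathcal Q$ tends to a triangular one, and the rates $\xi_j$
in (A) tend to $0,\mu_1,\dots,\mu_{n-1}$. Their product is $\lambda^n$. So the smallest one is
$\xi_1\sim\lambda^n/(\mu_1\cdots\mu_{n-1})$, and $\xi_1T$ tends in distribution to the standard
exponential variable. Since $\xi_1(\rho\lambda)/\xi_1(\lambda)\to\rho^n$, this gives the
right-hand side of (\ref{bounds}).
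\end{proof}

\subsection{Arbitrary observer}

Denote by $\mathcal E_\lambda$ the pair of distributions of $T$ for the intensities $\lambda$
and $\rho\lambda$.

\begin{theorem}\label{black}
{\rm(a)} For concave leakage, the pair of interval distributions of the perfect integrator
with the same threshold is simulable from $\mathcal E_\lambda$. Moreover,
\begin{equation}\label{fish}
N_0\le I(\lambda)\le\lambda/\lambda_o .
\end{equation}
{\rm(b)} For ohmic leakage and $\lambda_1<\lambda_2$, the pair $\mathcal E_{\lambda_2}$ is
simulable from $\mathcal E_{\lambda_1}$. Every $\mathcal E_\lambda$ is simulable from the pair
of exponential distributions with rates $1$ and $\rho^{N_0}$. The information $I(\lambda)$ is
nonincreasing, and $I(\lambda)\le N_0^2$.
\end{theorem}

The interval of the perfect integrator is a sufficient statistic for $N_0$ input intervals.
This explains the wording of item (ii) in the Introduction.

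\begin{proof}
For the perfect integrator, the likelihood ratio of O$'$ to O decreases with $T$. By the
Neyman--Pearson lemma, its deadline tests are optimal. Simulability in (a) now follows from
(\ref{bounds}) and Blackwell's theorem. Simulability in (b) follows in the same way, once the
deadline tests are shown to be optimal for the ohmic neuron.

For that neuron, put $W_0=DF_0$ and $W_k=DF_k+k\delta_{k-1}$, $1\le k\le n$. By (\ref{bw}),
the two summands satisfy the backward equations with the sources $\lambda\delta_k$ and
$-\lambda\delta_k$, respectively. Hence
$$
\dot W_k=\lambda(W_{k+1}-W_k)-k\mu(W_k-W_{k-1}),\qquad W_k(0)=0,\qquad k<n .
$$
The boundary value is $W_n(t)=n\PP(\zeta_n>t)$, where $\zeta_k$ denotes the passage time from
$k-1$ to $k$. Taking $\zeta_n$ independent of $T$, one obtains
\begin{equation}\label{russo}
DF(t,\lambda)=\int_0^tf(u,\lambda)\,W_n(t-u)\,du=n\,\PP(T\le t<T+\zeta_n).
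\end{equation}
Differentiation in $t$, with $f=0$ at negative times, gives
$$
D\log f(t,\lambda)=n\Big(1-\EE\,\frac{f(t-\zeta_n,\lambda)}{f(t,\lambda)}\Big).
$$
By log-concavity of $f$, this is nonincreasing in $t$. After integration over $\log\lambda$,
the same holds for $\log[f(t,\rho\lambda)/f(t,\lambda)]$. So the deadline tests are optimal.

Turn to the information. Let $M$ be the number of input spikes in one output interval. Then
$$
\frac{f(T,\rho\lambda)}{f(T,\lambda)}=\EE\big[\rho^Me^{-(\rho-1)\lambda T}\,\big|\,T\big].
$$
Both $M$ and $T$ have exponentially decreasing tails. Therefore, this ratio is differentiable
in mean square at $\rho=1$, with derivative $\EE[M-\lambda T\,|\,T]$. By Wald's identity,
$I\le\EE(M-\lambda T)^2=\lambda\EE T$.

Also, the $\chi^2$ divergence of the pair $\mathcal E_\lambda$, divided by $(\rho-1)^2$, tends
to $I(\lambda)$ as $\rho\to1$. The corresponding limits for the perfect integrator and for the
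exponential pair are $n$ and $n^2$. A Markov kernel cannot increase the $\chi^2$ divergence.
This gives the remaining inequalities.
\end{proof}

\subsection{Time-dependent stimulus}

During a sniff, the concentration is not constant. Let the input intensities be
$\lambda\varphi(u)$ and $\rho\lambda\varphi(u)$ at time $u$. Let $F(t,\lambda)$ now be the
probability that the PN, started at rest, fires by time $t$.

\begin{theorem}\label{sniff}
For ohmic leakage, $\rho>1$, $t>0$ and any positive continuous $\varphi$ on $[0,t]$,
$$
F(t,\rho\lambda)>G_{N_0}\big(\rho\,G_{N_0}^{-1}(F(t,\lambda))\big).
$$
\end{theorem}

\begin{proof}
Put $\Phi(u)=\int_0^u\varphi$ and $p_k=e^{-\lambda\Phi}\lambda^kq_k$. Then (\ref{fw}) holds with
$\varphi q_{k-1}$ in place of $q_{k-1}$. Eqs.~(\ref{ric}) and (\ref{dk}) hold with
$w_k=\varphi/y_k-1$. The first term of (\ref{dk}) vanishes for ohmic leakage, so Step 1 is not
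needed. In (\ref{eta}), each quotient $\mu_j/y_j$ is multiplied by $\varphi$.
Hence the conclusions of Lemma~\ref{L1} remain valid.

Interrupt the stimulus at time $u$ and deliver at once a Poisson number of impulses with mean
$\lambda x$. The probability that the PN has still not fired is
$$
U_\lambda(u,x)=\sum_{k=0}^{n-1}p_k(u)\big(1-G_{n-k}(\lambda x)\big).
$$
Take $r_k=x^{n-1-k}/(n-1-k)!$ in (\ref{AB}). The forward equations give
$$
\partial_xU_\lambda=-e^{-\lambda(\Phi+x)}\lambda^nA,\qquad
\partial_uU_\lambda=-e^{-\lambda(\Phi+x)}\lambda^n(\varphi A-B).
$$
Here $z_k=\mu kx/(n-k)$ increases with $k$, and $b_k^*=0$. So Lemma~\ref{L2} applies for
$u,x>0$.

Define $x(u)$ on $[0,t]$ by $U_\lambda(u,x(u))=1-F(t,\lambda)$. This function is continuous,
positive for $u<t$, and $x(t)=0$. For $0<u<t$ it satisfies $\dot x=-\varphi+(B/A)_\lambda$.
Therefore,
$$
\frac{d}{du}U_{\rho\lambda}(u,x(u))=\partial_xU_{\rho\lambda}\cdot
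\big[(B/A)_\lambda-(B/A)_{\rho\lambda}\big]<0 .
$$
Comparison of $u=0$ with $u=t$ gives $F(t,\rho\lambda)>G_n(\rho\lambda x(0))$, whereas
$F(t,\lambda)=G_n(\lambda x(0))$.
\end{proof}

\subsection{Leakage steeper than ohmic}

From now on, the stimulus is constant again.

\begin{theorem}\label{power}
Let $\mu_k=\mu k^\beta$ for $1\le k<N_0$. If $0\le\beta\le1$, the conclusions of
Theorem~\ref{main} hold for all $N_0\ge2$. If $\beta>1$ and $N_0$ is sufficiently large, then
for every $\rho>1$ there are $\lambda$ and $\alpha$ such that
$$
R_\lambda(\alpha)<G_{N_0}\big(\rho\,G_{N_0}^{-1}(\alpha)\big).
$$
For this $\alpha$, the function $\lambda\mapsto R_\lambda(\alpha)$ is not monotone.
\end{theorem}

\begin{proof}
For $0\le\beta\le1$ the leakage is concave. For arbitrary rates, expand at fixed $t$:
$$
F(t,\lambda)=\frac{\lambda^n}{n!}\Big[a_0(t)-\frac{n\lambda}{n+1}\,a_1(t)+O(\lambda^2)\Big].
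$$
Since $n!\,G_n(x)=x^n[1-nx/(n+1)+O(x^2)]$, one has
$$
\frac{G_n^{-1}(F(t,\lambda))}{\lambda}=a_0^{1/n}
\Big[1-\frac{\lambda\,(a_1-a_0^{1+1/n})}{(n+1)\,a_0}+O(\lambda^2)\Big].
$$
Suppose that $a_1>a_0^{1+1/n}$ for some $t$. Then, for small $\lambda$, this quotient is smaller
at $\rho\lambda$ than at $\lambda$. That is the required inequality, with $\alpha=F(t,\lambda)$.

By (A), the Laplace transform of $F$ is $\lambda^n/(\sigma\det(\sigma-\mathcal Q))$.
For the tridiagonal determinant one has
$$
\det(\sigma-\mathcal Q)=\big[1+\lambda C(\sigma)+O(\lambda^2)\big]
\prod_{k=0}^{n-1}(\sigma+\mu_k),
$$
$$
C(\sigma)=\sum_{k=0}^{n-1}\frac1{\sigma+\mu_k}
-\sum_{k=1}^{n-1}\frac{\mu_k}{(\sigma+\mu_{k-1})(\sigma+\mu_k)} .
$$
Denote $H_1=\sum\mu_k$, $H_2=\sum\mu_k^2$, $H_3=\sum\mu_{k-1}\mu_k$, with $1\le k\le n-1$ in
all sums. For large $\sigma$,
$$
\prod_{k=0}^{n-1}\frac{\sigma}{\sigma+\mu_k}=1-\frac{H_1}{\sigma}
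+\frac{H_1^2+H_2}{2\sigma^2}+\dots,\qquad
C=\frac n\sigma-\frac{2H_1}{\sigma^2}+\frac{2H_2+H_3}{\sigma^3}+\dots
$$
The transforms of $a_0$, $a_1$ are rational, and can be inverted term by term:
\begin{align*}
a_0&=t^n\Big[1-\frac{H_1t}{n+1}+\frac{(H_1^2+H_2)\,t^2}{2(n+1)(n+2)}+O(t^3)\Big],\\
a_1&=t^{n+1}\Big[1-\frac{H_1t}{n}
+\frac{(n+4)(H_1^2+H_2)+2H_3}{2n(n+2)(n+3)}\,t^2+O(t^3)\Big].
\end{align*}
It follows that
$$
a_1-a_0^{1+1/n}=\frac{t^{n+3}}{2n(n+2)(n+3)}
\Big[H_2+2H_3-\frac{4n+6}{n(n+1)}H_1^2\Big]+O(t^{n+4}).
$$
For the power law, the last bracket divided by $\mu^2n^{2\beta+1}$ tends, as $n\to\infty$, to
$$
\frac3{2\beta+1}-\frac4{(\beta+1)^2}=\frac{(3\beta+1)(\beta-1)}{(2\beta+1)(\beta+1)^2}.
$$
This is positive for $\beta>1$. So one can fix a large $n$ and then take a small $t$.

Finally, the two limits found in Theorem~\ref{main} are valid for any leakage law. The value of
$R_\lambda(\alpha)$ just obtained lies below both, which excludes monotonicity.
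\end{proof}

\subsection{Selectivity gain and firing irregularity}

In a long time window, the Fano factor of the spike count tends to $\CV^2$. Hence, for close
odors, the squared signal-to-noise ratio of the count is $(\rho-1)^2g^2/\CV^2$ per spike.
The Cram\'er--Rao inequality bounds $g^2/\CV^2$ from above by $I$. Here it is bounded from below.

The second part of the next theorem concerns a neuron with \emph{deterministic} leakage.
Between input spikes, its depolarization obeys $\dot V=-\ell(V)$, where $\ell$ is Lipschitz,
nondecreasing and concave, and $\ell(0)=0$. The heights of the input impulses are independent
and identically distributed in $(0,h]$. The neuron fires when $V>V_0$, and is reset to zero.
The choice $\ell(V)=V/\tau$ gives the leaky integrate-and-fire neuron.

\begin{theorem}\label{count}
{\rm(a)} For the stochastic model with ohmic leakage, $g>\sqrt{N_0}\,\CV$ at every $\lambda$.

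{\rm(b)} For the neuron with deterministic leakage, let $\theta=V_0/h>4$ and
$\lambda_1=(1-4/\theta)\lambda_2>0$. Then
$$
\frac1{\log(\lambda_2/\lambda_1)}\int_{\lambda_1}^{\lambda_2}\frac{g^2}{\CV^2}\,
\frac{d\lambda}{\lambda}\;\ge\;\frac{\theta-4}{8}.
$$
\end{theorem}

\begin{proof}
(a) Put $m_k=\EE\zeta_k$ and $v_k=\EE\zeta_k^2/2$. Integrating (\ref{russo}) over $t$ with the
weights $1$ and $2t$, one gets
\begin{equation}\label{mom}
g\,\EE T=-D\,\EE T=nm_n,\qquad -D\Var T=2nv_n .
\end{equation}
Conditioning on the first transition shows that $\psi_k=\EE e^{-\sigma\zeta_k}$ satisfy
$\lambda/\psi_{k+1}=\lambda+\sigma+\mu_k(1-\psi_k)$. Therefore,
$$
m_{k+1}=\frac{1+\mu_km_k}{\lambda},\qquad
v_{k+1}=m_{k+1}^2+\frac{\mu_k}{\lambda}v_k,\qquad
e_{k+1}=m_{k+1}+\frac{\mu_k}{\lambda}e_k,
$$
where $e_k=-Dm_k$. The initial values are $m_1=e_1=1/\lambda$ and $v_1=m_1e_1$.
By induction, $m_k$ strictly increases with $k$. A second induction gives $v_k<m_ke_k$ for
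$k\ge2$. Thus,
$$
-D\big(nm_n^2-\Var T\big)=2n(m_ne_n-v_n)>0 .
$$
The function $nm_n^2-\Var T$ decreases in $\lambda$ and vanishes at infinity, so it is positive.
By (\ref{mom}), $g^2/\CV^2=n^2m_n^2/\Var T>n$.

(b) Take $h=1$. Let $m_\lambda(V)$ be the mean time to firing from depolarization $V$, with
$m_\lambda(V)=0$ for $V>\theta$. It is finite and nonincreasing in both $V$ and $\lambda$.

Two copies of the neuron which start at distance at most $1$ and receive the same input remain
within that distance, since $\ell$ is nondecreasing. When the upper one fires, the lower one is
above $\theta-1$. Hence an impulse of height $x$ shortens the expected waiting time by
$$
\Delta=m_\lambda(V)-m_\lambda(V+x)\in[0,\,m_\lambda(\theta-1)].
$$
The conditional expectation of $T$ given the input up to time $t$ is a martingale with jumps
$-\Delta$. In the filtration of a marked Poisson process, the covariance of two square
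integrable martingales equals the expected sum of the products of their jumps, \cite{Bremaud}.
With sums over the impulses of one interval, this gives
$$
\Var T=\EE\sum\Delta^2,\qquad -D\,\EE T=-\EE[T(M-\lambda T)]=\EE\sum\Delta .
$$
So $g^2/\CV^2=(D\,\EE T)^2/\Var T\ge-D\,\EE T/m_\lambda(\theta-1)$, and
\begin{equation}\label{win}
\int_{\lambda_1}^{\lambda_2}\frac{g^2}{\CV^2}\frac{d\lambda}{\lambda}
\ge\frac{m_{\lambda_1}(0)-m_{\lambda_2}(0)}{m_{\lambda_1}(\theta-1)} .
\end{equation}

Drive one neuron with intensity $\lambda_2$. Drive a second one with the same impulses, each
deleted independently with probability $4/\theta$. At the firing time $T$ of the first neuron,
its depolarization is $\sum_ix_i\in(\theta,\theta+1]$. Here $x_i\le1$ is the height of the
impulse received at time $t_i$, multiplied by $\exp(-\int_{t_i}^T\ell(V)/V\,du)$.

The second neuron is never more depolarized than the first, and $\ell(V)/V$ is nonincreasing.
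Therefore, its depolarization $V'$ at time $T$ is at most the sum of those $x_i$ which were not
deleted. Given the first input, the sum $X$ of the deleted $x_i$ has mean $\bar X>4$ and
variance at most $\bar X\le(\bar X-2)^2$. By Cantelli's inequality, $\PP(X\ge2)\ge1/2$.
Consequently, $\PP(V'\le\theta-1)\ge1/2$.

The numerator in (\ref{win}) equals $\EE\,m_{\lambda_1}(V')$, so the quotient is at least $1/2$.
It remains to use $\log(\lambda_2/\lambda_1)\le4/(\theta-4)$.
\end{proof}

\subsection{Numerical examples}

The parameters of \cite{V19} are used: $5000$ ORNs firing at $1$ Hz each, and ohmic leakage with
relaxation time $90$ ms. Let the two odors differ by $10\%$ in the ORN rate, $\rho=1.1$, and be
equally probable. The best decision based on one ORN interval is then wrong with probability
$0.48$. By Theorem~\ref{main}, the best decision based on one PN interval is wrong with
probability less than
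\begin{equation}\label{err}
\tfrac12\big[G_{N_0}(x)+1-G_{N_0}(\rho x)\big],\qquad x=\frac{N_0\log\rho}{\rho-1}.
\end{equation}
The input carries Fisher information $\lambda$ per unit time, and the output carries
$\lambda_oI$. By (\ref{fish}), their ratio is at least $N_0\lambda_o/\lambda$.
Both bounds are given in Tab.~\ref{T1}.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\hline
threshold & output rate & gain & error from & transmitted share\\
$N_0$ & $\lambda_o$, 1/s & $g$ & one interval & of information\\
\hline
300 & 10.3 & 1.78 & $<0.21$ & $>0.61$\\
400 & 5.3  & 3.15 & $<0.18$ & $>0.42$\\
500 & 0.67 & 30.3 & $<0.15$ & $>0.06$\\
\hline
\end{tabular}
\caption{\label{T1}The values of $\lambda_o$ and $g$ are taken from \cite{V19}.
Expression (\ref{err}) is evaluated in the normal approximation and rounded up.}
\end{table}

\section{Conclusions and discussion}

The selectivity gain found in \cite{V19} reflects a true improvement of discrimination.
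In the model of that paper, each output interval becomes more informative as the odors are
diluted, although the firing becomes as irregular as a Poisson stream. The two limits of $g$,
namely $1$ and $N_0$, correspond to the two curves in (\ref{bounds}) and to the bounds $N_0$ and
$N_0^2$ for the information. No other neuron is involved.

This could not be inferred from the mean rates. At small input intensities and short
deadlines, the gain in signal and the gain in noise cancel to first order in the leakage, as the
proof of Theorem~\ref{power} shows. The outcome is decided by the shape of the leakage law, and
Ohm's law is the steepest power law for which it is favorable at all thresholds.

Inequality (\ref{fish}) has a simple physical reading. The quotient $N_0\lambda_o/\lambda$ is
the share of input impulses which are not lost through leakage. Thus, with concave leakage, the
neuron loses no larger a share of the Fisher information than of the charge. A perfect
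integrator whose input impulses are deleted independently at random loses the two in equal
shares.

Theorem~\ref{sniff} also concerns measurements of sensory thresholds. It says that the
probability to respond within a fixed time, as a function of the logarithm of stimulus
strength, is steeper than the Poisson curve with the same threshold used in \cite{Hecht}.
Fitting such a curve to a detector with ohmic leakage should therefore be expected to
overestimate $N_0$.

Several restrictions should be kept in mind. First, the improvement is per spike. Spikes become
rare at very low concentration, and in the ohmic case the information per unit time is at most
$N_0^2\lambda_o$, which tends to zero. Second, with spontaneous ORN activity, dilution also
reduces $\rho$. The bounds (\ref{bounds}) remain valid for the actual value of $\rho$, but
monotonicity in concentration is then not asserted. Third, for a time-dependent stimulus only
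the comparison with the perfect integrator is proved. Finally, for deterministic leakage only
the averaged bound of Theorem~\ref{count}(b) is obtained. Whether the sharp lower bound in
(\ref{bounds}) holds for the leaky integrate-and-fire neuron with equal impulses remains open.

\end{document}
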